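# On the Hardness of the Nucleolus of Production-Distribution Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a production-distribution game, companies pool their demands and capacities for a commodity sold in one or more markets. Baïou, Oriolo and Stauffer computed the nucleolus in polynomial time when there are no capacities and the number of markets is fixed. They asked whether the problem is hard with capacities and a single market, and whether it is hard without capacities and with many markets. We show that it is hard in both cases. In the first case no nontrivial additive approximation is possible in polynomial time, unless P = NP.

- *Single market with capacities.* With data in binary, computing the nucleolus is $\mathrm{FP}^{\mathrm{NP}}$-complete, even when the game is the minimum of two additive games. For every fixed $0<\delta<1/2$, it is $\mathrm P^{\mathrm{NP}}$-hard to tell whether a given company receives at most a fraction $\delta$ or at least a fraction $1-\delta$ of the total profit. Deciding whether the core is a singleton is NP-complete.
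- *Fixed technology.* Fix the rational production matrix and prices of a linear production game, and let the endowments be the input. Either all the resulting games are additive, or the three results above hold, with shares measured against the gain from cooperation.
- *Many markets without capacities.* Computing the nucleolus is strongly NP-hard, and W[1]-hard in the number $m$ of markets. Under the Exponential Time Hypothesis, the exponent $O(m)$ of the known algorithm cannot be improved to $o(m)$.

The first result needs large numbers: for a fixed number of markets and integer demands and capacities, the nucleolus can be found in pseudo-polynomial time. All proofs are in the Appendix.

## 1 Introduction

A set $N$ of $n$ companies sells a commodity in a set $M$ of $m$ markets. Company $i$ has capacity $q_i\ge0$. In market $j$ it owns a demand $d_{ij}\ge0$ and earns $\alpha_{ij}\ge0$ per unit served. Members of a coalition may serve each other's demand, so a coalition $S\subseteq N$ is worth

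$$v(S)=\max\Big\{\sum_{i\in S,\,j\in M}\alpha_{ij}y_{ij}\ :\ \sum_{i\in S}y_{ij}\le\sum_{i\in S}d_{ij}\ \ (j\in M),\quad \sum_{j\in M}y_{ij}\le q_i\ \ (i\in S),\quad y\ge0\Big\}.\tag{1}$$

This is the *production-distribution game* of Baïou, Oriolo and Stauffer (2022). It is *uncapacitated* if the capacities are too large to matter. The model comes from horizontal collaboration in logistics, where partners must agree on a division of the profit before they pool their operations.

A core allocation is easily obtained by duality. The nucleolus is more demanding, and Baïou et al. find it in polynomial time under two assumptions: there are no capacities, and $m$ is fixed. Their principal open question is whether capacities make the problem hard already for $m=1$. They also ask about uncapacitated games with $m$ unbounded.

We show that neither assumption can be dropped unless P = NP. With capacities the failure is as strong as possible. Any number in $[0,1]$ that is computable in polynomial time with an NP oracle can be made to appear, to high precision, as the unit price that the nucleolus pays to a company owning almost all the capacity of the producers.

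### Structure of the document

Section 2 introduces the special games used in our reduction and discusses earlier work. Section 3 recalls the nucleolus. Section 4 treats the capacitated single market game, contains the main result (Theorem 1), and derives the dichotomy for linear production games. Section 5 treats uncapacitated games. Section 6 gives the pseudo-polynomial algorithm.

## 2 Relation to glove markets and linear production games

An *imputation* is a vector $x\in\mathbb R^N$ with $x(N)=v(N)$. The *excess* of $S$ is $e_S(x)=x(S)-v(S)$. The *core* consists of the imputations with no negative excess.

Let $w\in\mathbb Z^N$ satisfy $\Delta:=w(N)\ge0$. We define a single market game, the *exchange game* with weights $w$, as follows.

- A player with $w_i>0$ is a *producer*, with $q_i=w_i$, $d_i=0$ and $\alpha_i=1$.
- Every other player is a *retailer*, with $q_i=d_i=-w_i$ and $\alpha_i=0$.

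Every company can serve its own demand. Writing $w_i^+=\max\{w_i,0\}$, we get from (1)

$$v(S)=\min\{w^+(S),\,d(S)\}=d(S)+\min\{0,w(S)\}.\tag{2}$$

Call a coalition *neutral* if $0\le w(S)\le\Delta$.

**Lemma 1.** *Let $x$ be an imputation of an exchange game and let $y=x-d$. Then $e_S(x)=\max\{y(S),\,y(S)-w(S)\}$. In particular, $d$ is in the core. If $x$ is in the core, then $y(S)=0$ for every neutral $S$.*

Totally balanced games are the minima of finitely many additive games (Kalai and Zemel, 1982), and (2) is a minimum of just two. Exchange games are glove-market games with two commodities (Apartsin and Holzman, 2003). They are also flow games on three vertices with parallel arcs, and linear production games (Owen, 1975) with two resources and one product. Up to scaling and an additive term, they arise in the settlement of deviations in energy communities (González-Rueda et al., 2026).

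The closest earlier result is due to Deng, Fang and Sun (2009), who proved that the nucleolus of flow games, and hence of linear production games, is NP-hard to compute. There the network is part of the input. Flow games with unit capacities are tractable, even with public arcs (Lu, Xiao and Fang, 2026). Greco et al. (2015) proved $\mathrm P^{\mathrm{NP}}$-hardness for the nucleolus of graph games. For weighted voting games, the nucleolus is NP-hard to compute (Elkind et al., 2009) and has a pseudo-polynomial algorithm (Pashkovich, 2018). None of these results settles the case of exchange games.

## 3 The nucleolus and the Kohlberg criterion

All games in this paper have a nonempty core. The *nucleolus* $\nu$ is then the unique imputation whose vector of excesses, sorted in non-decreasing order, is lexicographically largest. It lies in the core (Schmeidler, 1969). We use the following form of the argument behind the criterion of Kohlberg (1971).

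**Lemma 2.** *Let $x\ne\nu$ be an imputation. Among the coalitions with $\nu(S)\ne x(S)$, let $S$ minimize $e_S(x)$. Then $\nu(S)>x(S)$.*

The class $\mathrm{FP}^{\mathrm{NP}}$ consists of the functions computable in polynomial time with an NP oracle, and $\mathrm P^{\mathrm{NP}}$ is the corresponding class of languages. Completeness for $\mathrm{FP}^{\mathrm{NP}}$ refers to metric reductions, which make one call with polynomial pre- and post-processing (Krentel, 1988). Greco et al. (2015) showed that computing the nucleolus is in $\mathrm{FP}^{\mathrm{NP}}$ whenever $v$ can be evaluated in polynomial time.

Numbers are encoded in binary unless stated otherwise. A vector is *ternary* if its entries lie in $\{-1,0,1\}$. We write $\chi_i$ for a unit vector.

## 4 The nucleolus of the capacitated single market game

The reduction has three parts. First, the nucleolus splits the margin of a tightest trade in half, which lets it measure the optimum of a 0/1 program. Second, neutral coalitions force a linear combination of two such measurements to be the price of one small trade. Third, this unit price is passed on to a very large producer.

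### 4.1 Combining two optima

A *pair of programs* consists of a matrix $E$ and vectors $b_1,b_2$, all with entries in $\{-2,\dots,2\}$, together with an integer vector $c$. For $j=1,2$ we require that $E\zeta=b_j$ has a ternary solution and that all its ternary solutions are 0/1 vectors. Let $\mathrm{opt}_j$ be the maximum of $c\cdot\zeta$ over these solutions.

**Lemma 3.** *Let a pair of programs and $\gamma\in\mathbb Z^2$ with $\gamma_1+\gamma_2\ge2$ be given. One can construct in polynomial time a matrix $A$ with entries in $\{-2,\dots,2\}$, whose column set $L$ includes that of $E$, and vectors $s_1,s_2\in\mathbb Z^L$, with the following properties. Extend $c$ by zeros, and put*
$$s(z)=(s_1\cdot z,\ s_2\cdot z),\qquad T=\{z\text{ ternary}:Az=0\},\qquad T_0=\{z\in T:s(z)=0\}.$$

*(a) $s(T)\subseteq\{0,\pm\chi_1,\pm\chi_2,\pm\gamma\}$.*

*(b) There are $g_1,g_2,g_3\in T$ with $s(g_1)=\chi_1$, $s(g_2)=\chi_2$ and $s(g_3)=\gamma$, such that for $j=1,2$*
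$$c\cdot g_j=\mathrm{opt}_j=\max\{c\cdot z:z\in T,\ s(z)=\chi_j\}.$$

*(c) For every $z\in T$, the vector $z-(s_1\cdot z)g_1-(s_2\cdot z)g_2$ lies in the span of $T_0$.*

Thus $g_3=\gamma_1g_1+\gamma_2g_2$ modulo $T_0$, although no intermediate combination of $g_1$ and $g_2$ occurs in $T$.

### 4.2 Passing a price to a large producer

A single market offers only one number per player. As in the usual reductions to Subset Sum, the equations $Az=0$ must therefore be folded into the weights with exponentially large multipliers. These multipliers dwarf the trade whose price we control.

A chain of weights $1,1,2,2,4,4,\dots$ would carry the price to a larger scale. However, its subset sums could compensate for any violation of $Az=0$. We need a chain that transmits prices and has very few subset sums.

Call an integer vector $a$ *rigid* if every real vector that is orthogonal to all ternary vectors in $a^\perp$ is a multiple of $a$. We use the following theorem of Alon and Vũ (1997), which builds on Håstad (1994): the largest possible absolute value of an entry of the inverse of an invertible $b\times b$ matrix with 0/1 entries is $b^{(1/2+o(1))b}$.

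**Lemma 4.** *There are integers $Q\ge1$ and $C\ge2$, and an integer vector $a$ with first entry $Q$ and $\|a\|_\infty\le C$, such that:*

*(a) the set $D=\{a\cdot z:z\text{ ternary}\}$ has fewer than $C$ elements;*

*(b) for every $t\ge1$, the* ladder *$a^{(t)}=(a,\,Ca,\,\dots,\,C^{t-1}a,\,C^tQ)$ is rigid.*

We fix $Q$, $C$ and $a$ once and for all. Let $\Sigma_t$ be the set of numbers $a^{(t)}\cdot z$, where the last entry of $z$ is any integer and the other entries are ternary. The next lemma places the multipliers in the gaps of $\Sigma_t$. They do not depend on $t$, so the ladder can be made much taller than they are.

**Lemma 5.** *Given positive integers $h,H,G$, one can compute $r\in\mathbb Z^h$ and $t_0=O(\log(2G)+h\log(2H))$, in time polynomial in $h$, $H$ and $\log G$, such that*
$$|r\cdot b+\sigma|>G$$
*for all $t\ge t_0$, all $\sigma\in\Sigma_t$ and all nonzero $b\in\mathbb Z^h$ with $\|b\|_\infty\le H$.*

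### 4.3 The reduction

**Lemma 6.** *Let the following be given: a pair of programs, integers $\Delta\ge\max\{1,\|c\|_1\}$ and $K\ge2\Delta$, a vector $\gamma\in\mathbb Z^2$ with $\gamma_1+\gamma_2>0$, a rational $0<\varepsilon\le1/2$, and a positive integer $k$ in unary. Put*
$$\theta_j=\frac{K-\Delta-\mathrm{opt}_j}{2},\qquad\lambda=\frac{\gamma_1\theta_1+\gamma_2\theta_2}{K(\gamma_1+\gamma_2)}.$$
*One can construct in polynomial time an exchange game with a producer $1$ such that $(1-1/k)v(N)\le q_1\le v(N)$ and:*

*(i) if $\varepsilon\le\lambda\le1-\varepsilon$, then $\nu_1=\lambda q_1$;*

*(ii) if $\theta_1=\theta_2=0$, then the core is $\{d\}$.*

By an argument of Krentel (1988), the output of an oracle computation can be written as a difference of two optima. This gives the main result.

**Theorem 1.** *Let $f\in\mathrm{FP}^{\mathrm{NP}}$ take rational values in $[0,1]$. From an input $I$ and a positive integer $k$ in unary, one can construct in polynomial time an exchange game with a producer $1$ such that*
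$$(1-1/k)\,v(N)\le q_1\le v(N)\qquad\text{and}\qquad\Big|\frac{\nu_1}{q_1}-f(I)\Big|\le2^{-k}.$$

**Corollary 1.** *The following hold for capacitated single market games, and already for exchange games.*

*(a) Computing the nucleolus is $\mathrm{FP}^{\mathrm{NP}}$-complete.*

*(b) For every fixed $0<\delta<1/2$, it is $\mathrm P^{\mathrm{NP}}$-hard to distinguish $\nu_1\le\delta v(N)$ from $\nu_1\ge(1-\delta)v(N)$.*

Since $0\le\nu_1\le v(N)$, the estimate $v(N)/2$ always has error at most $v(N)/2$. By (b), no polynomial-time algorithm guarantees a smaller constant than $1/2$, unless P = NP.

Baïou et al. (2022) recognize in polynomial time the uncapacitated games whose core is a singleton. This does not extend to capacities either.

**Theorem 2.** *Deciding whether the core of a production-distribution game is a singleton is NP-complete, even for exchange games.*

### 4.4 Fixed technology

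A *technology* is a rational production matrix $A'$ and a rational price vector $c'$ such that
$$\varphi(b)=\max\{c'\cdot x:A'x\le b,\ x\ge0\}$$
is finite for all $b\ge0$. Endowments $b^i\ge0$ define the linear production game $v(S)=\varphi(\sum_{i\in S}b^i)$.

**Theorem 3.** *Fix a technology, and let the endowments be the input. If $\varphi$ is linear on the nonnegative orthant, then every game is additive and $\nu_i=\varphi(b^i)$. Otherwise, Corollary 1 and Theorem 2 hold for the games of this technology, with $\nu_1$ and $v(N)$ in Corollary 1(b) replaced by the gains $\nu_1-v(\{1\})$ and $v(N)-\sum_iv(\{i\})$.*

## 5 Uncapacitated production-distribution games

Without capacities, $v(S)=\sum_j\big(\sum_{i\in S}d_{ij}\big)\max_{i\in S}\alpha_{ij}$. Call player $1$ a *leader* if it has no demand and all the *losses* $\delta_{ij}=\alpha_{1j}-\alpha_{ij}$ are nonnegative. Put $x_i^0=\sum_j\alpha_{1j}d_{ij}$ and, for $S\ne\emptyset$,
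$$g(S)=x^0(S)-v(S)=\sum_{j\in M}\Big(\sum_{i\in S}d_{ij}\Big)\min_{i\in S}\delta_{ij}.$$
The first step of the single market primal-dual algorithm of Baïou et al. (2022) carries over to any game with a leader.

**Lemma 7.** *In an uncapacitated game with leader $1$ and $n\ge2$,*
$$\min_{i\ne1}\,(x^0_i-\nu_i)=\min_{\emptyset\ne S\subseteq N\setminus\{1\}}\frac{g(S)}{|S|+1}.$$

With $3k+1$ markets, the right-hand side can detect a clique of size $k$.

**Theorem 4.** *Computing the nucleolus of an uncapacitated game is NP-hard, and W[1]-hard with parameter $m$. This holds even for games with a leader and with integer data bounded by a polynomial in $n$. Under the Exponential Time Hypothesis, these instances cannot be solved in time $\psi(m)\,n^{o(m)}$ for any computable function $\psi$.*

The separation algorithm of Baïou et al. enumerates $n^m$ cases, so under this hypothesis its exponent has the right order.

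## 6 A separation algorithm for small demands

The Maschler scheme finds the nucleolus with polynomially many calls, and polynomial additional work, to the following problem: given a rational vector $x$ and a rational subspace, find a coalition of minimum excess whose characteristic vector lies outside the subspace (Baïou et al., 2022, Section 5; Lu et al., 2026, Theorem 1). We solve this problem by dynamic programming, following the approach of Pashkovich (2018) and Könemann and Toth (2020). Let $d_j=\sum_id_{ij}$.

**Theorem 5.** *If demands and capacities are integers, the nucleolus of a production-distribution game can be computed in time polynomial in the input size and in $\prod_{j\in M}(2d_j+1)$.*

For fixed $m$ this is pseudo-polynomial. The large numbers in Section 4 therefore cannot be avoided unless P = NP.

## 7 Open questions and a final remark

The complexity of the nucleolus is now as follows.

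| | $m$ fixed | $m$ part of the input |
|---|---|---|
| uncapacitated | polynomial (Baïou et al.) | strongly NP-hard, W[1]-hard in $m$ |
| capacitated | $\mathrm{FP}^{\mathrm{NP}}$-complete, pseudo-polynomial | $\mathrm{FP}^{\mathrm{NP}}$-complete, strongly NP-hard |

We do not know how well the nucleolus of an uncapacitated game can be approximated. We have also not addressed the question of Baïou et al. on finding a characterization set a priori.

Baïou et al. further ask whether every linear production game is a production-distribution game. The answer is no. If $v(N)>0$ in (1), then $q_i$, $\alpha_{ij}$ and $d_{kj}$ are all positive for some $i,k,j$, and so $v(\{i,k\})>0$. This fails for the three-player unanimity game, which is a linear production game with three resources and one product.

## A Proofs

### A.1 Proof of Lemma 1

The formula follows from (2). If $S$ is neutral, then $S$ and $N\setminus S$ both have nonnegative weight. In the core we therefore have $y(S)\ge0$ and $y(N\setminus S)\ge0$. These two numbers sum to $v(N)-d(N)=0$. ∎

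### A.2 Proof of Lemma 2

Suppose that exactly $r$ coalitions have excess below $e_S(x)$ at $x$. They have the same excesses at $\nu$. If $\nu(S)<x(S)$, then $S$ also has excess below $e_S(x)$ at $\nu$. The first $r$ sorted excesses at $\nu$ are then at most those at $x$, and the next one is strictly smaller. This contradicts the definition of $\nu$. ∎

### A.3 Proof of Lemma 3

**Registers.** Start with two *input* registers $1,2$, with values $(1,0)$ and $(0,1)$. By repeated doubling, $\gamma$ is reached in polynomially many steps. Each step forms a signed sum of two operands $i,j$, possibly equal, which are inputs or earlier results.

For each step, introduce *copies* $i',j'$ with the values of $i,j$, a *result* $l$ holding the signed sum, and three *pads* $\pi,\pi',\pi''$ with value $0$. Introduce also three *relations*
$$\chi_i-\chi_{i'}+\chi_\pi,\qquad\chi_j-\chi_{j'}+\chi_{\pi'},\qquad\pm\chi_{i'}\pm\chi_{j'}-\chi_l+\chi_{\pi''},$$
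with the signs of that step. Each relation $\ell$ has its own pad $\pi(\ell)$. The supports of two different relations share at most one register, and no relation involves both inputs.

Let $s$ be the linear map sending $\chi_i$ to the value of register $i$. It vanishes on the relations. The inputs, the last result and the pads are *visible*. All other registers are *hidden*. Put
$$X=\{0\}\cup\{\pm\chi_i:i\text{ visible}\}\cup\{\pm\ell:\ell\text{ a relation}\}.$$

**Cutting out $X$.** Let $\Phi$ consist of the following polynomially many vectors:

1. all ternary $\phi$ with at most three nonzero entries such that $|\phi\cdot\ell|\le1$ for every relation $\ell$;
2. the vectors $\phi^i=2\chi_i-\sum_\ell\ell_i\chi_{\pi(\ell)}$, for $i$ hidden.

We claim that a ternary vector $\xi$ lies in $X$ if and only if $|\phi\cdot\xi|\le1$ for all $\phi\in\Phi$. Members of $X$ satisfy these inequalities, since $\phi^i\cdot\ell=\ell_i$ and $\phi^i$ is ternary on the visible registers.

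Conversely, let $\xi\ne0$ satisfy them. If $\xi=\pm\chi_i$, then $i$ is visible, as otherwise $|\phi^i\cdot\xi|=2$. So let $\xi_i,\xi_j\ne0$ with $i\ne j$. The vector $\phi=\xi_i\chi_i+\xi_j\chi_j$ has $\phi\cdot\xi=2$ and is not in $\Phi$. Hence some $\ell$, a relation or its negative, agrees with $\xi$ at $i$ and $j$.

Let $l$ be any other register in the support of $\ell$. The vector $\phi-\ell_l\chi_l$ has product $1$ with $\ell$, and its support meets that of any other relation at most once. It is therefore in $\Phi$. This gives $2-\ell_l\xi_l\le1$, that is, $\xi_l=\ell_l$. So $\xi$ agrees with $\ell$ on the whole support of $\ell$, including its pad.

If $\xi$ had a nonzero entry outside this support, the same argument would put that register and $\pi(\ell)$ in a common relation, which is impossible. Thus $\xi=\ell$, and the claim holds.

**The system.** Let $Az=0$ be the following system in $z=(\xi,\eta,\zeta)$:
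$$\eta_\phi=\phi\cdot\xi\quad(\phi\in\Phi),\qquad E\zeta=\xi_1b_1+\xi_2b_2.$$
Put $s(z)=s(\xi)$. By the claim, $z\in T$ implies $\xi\in X$. This proves (a).

For the analysis only, fix optimal solutions $\zeta^1,\zeta^2$ of the two programs, and define the linear map
$$\Lambda\xi=\big(\xi,\ (\phi\cdot\xi)_{\phi\in\Phi},\ \xi_1\zeta^1+\xi_2\zeta^2\big).$$
At most one of $\xi_1,\xi_2$ is nonzero for $\xi\in X$, so $\Lambda X\subseteq T$. Let $g_1,g_2,g_3$ be the images of the unit vectors of the two inputs and of the last result. Since $\gamma_1+\gamma_2\ge2$, a vector $z\in T$ with $s(z)=\chi_j$ has $\xi=\chi_j$, and hence $E\zeta=b_j$. This proves (b).

Let $z\in T$. The vector $z-\Lambda\xi$ vanishes outside the $\zeta$ block. On that block it equals $\zeta$ if $\xi_1=\xi_2=0$, and is a difference of two 0/1 vectors otherwise. So it lies in $T_0$.

By induction on the steps, $\xi-(s_1\cdot z)\chi_1-(s_2\cdot z)\chi_2$ is a linear combination of relations and of unit vectors of pads. The map $\Lambda$ sends each of these into $T_0$. This proves (c). ∎

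### A.4 Proof of Lemma 4

By the theorem of Alon and Vũ, for some $b$ there is an invertible 0/1 matrix $B$ of order $b$ such that a column $x=B^{-1}\chi_j$ has $\|x\|_\infty>3^{b+2}$. Put $Q=|\det B|$. Then $Qx$ is integral, and so is $C=Q\|x\|_\infty$. Let
$$a=(Q,\ Qx,\ \underbrace{C,\dots,C}_{Q\text{ times}}).$$
We have $\|a\|_\infty=C$ and $|D|\le3^{b+1}(2Q+1)\le3^{b+2}Q<C$.

The entries of $(a,CQ)$ satisfy the following equations, all with ternary coefficients:

- $B(Qx)=Q\chi_j$;
- each copy of $C$ equals, up to sign, an entry of $Qx$ of largest absolute value;
- the last entry is the sum of the $Q$ copies.

These equations determine all entries from the first one, so $(a,CQ)$ is rigid. The ladder is covered by the rigid subvectors $C^l(a,CQ)$ for $0\le l<t$, and consecutive ones share a nonzero entry. Hence the ladder is rigid. ∎

### A.5 Proof of Lemma 5

Put $D^*=\max D$, and note that $D=-D$. Let $g\ge0$ and $f\ge1$ be the least integers with
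$$C^g\ge G,\qquad H^2(2D^*+3)|D|^f<C^f.$$
Since $|D|<C$ are constants, $f$ exists and $C^f$ is bounded by a polynomial in $H$.

Let $Y$ be the set of residues modulo $C^f$ of the numbers $\kappa+\sum_{l<f}C^l\delta_l$, where $\delta_l\in D$ and $\kappa$ is an integer with $|\kappa|\le D^*+1$. Then $Y=-Y$ and $|Y|\le(2D^*+3)|D|^f$.

For $1\le\beta\le H$, multiplication by $\beta$ modulo $C^f$ is at most $H$-to-one. So at most $H^2|Y|<C^f$ residues $\rho$ have $\beta\rho\in Y$ for some such $\beta$. Find another residue $\rho$ by exhaustive search, and put
$$r_i=\rho\,C^{g+f(i-1)}\quad(1\le i\le h),\qquad t_0=g+fh.$$

Suppose that $r\cdot b+\sigma=\eta$ with $|\eta|\le G$. Write $\sigma=\sum_{l<t}C^l\delta_l+C^t\sigma'$ with $\delta_l\in D$ and $\sigma'\in\mathbb Z$. Let $i$ be the first index with $b_i\ne0$, and put $l_0=g+f(i-1)$. As $C^{l_0}$ divides $r\cdot b$, the number
$$\kappa=C^{-l_0}\Big(\sum_{l<l_0}C^l\delta_l-\eta\Big)$$
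is an integer, and $|\kappa|\le D^*+1$. Divide the equation by $C^{l_0}$ and reduce it modulo $C^f$. Since $l_0+f\le t$, we obtain
$$b_i\rho+\kappa+\sum_{l<f}C^l\delta_{l_0+l}\equiv0\pmod{C^f}.$$
Hence $|b_i|\rho\in Y$, contrary to the choice of $\rho$. ∎

### A.6 Proof of Lemma 6

Note that $0\le\theta_j\le K/2$, because $|\mathrm{opt}_j|\le\Delta$.

**The game.** Multiplying $\gamma$ by a positive integer does not change $\lambda$. We may thus assume that $\gamma_1+\gamma_2$ is a multiple of $Q$ and is at least $5Q/\varepsilon$. Apply Lemma 3 and put
$$R=\frac{K(\gamma_1+\gamma_2)}Q\ge\frac{5K}\varepsilon,\qquad B=K(\|s_1\|_1+\|s_2\|_1+1).$$
Apply Lemma 5 with $h$ the number of rows of $A$, $H=2|L|$ and $G=\lceil3B/\varepsilon\rceil$.

The *items* are the elements of $L$ and the positions of a ladder $a^{(t)}$. The first and last positions of the ladder are called $\mathrm{bot}$ and $\mathrm{top}$. Vectors on $L$ are extended to all items by zeros. Define
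$$u=R\,(A^\top r,\ a^{(t)}),\qquad\omega=u+K(s_1+s_2)-c,\qquad U=\omega_{\mathrm{top}}=RQC^t.$$
The entries of $\omega$ on $L$ do not depend on $t$. Take the least $t\ge t_0$ with $U\ge\sum_{i\in L}|\omega_i|$. Then $|\omega_i|\le U$ for every item, and $\|\omega\|_1\le(\|a\|_1+2)U$.

Put $J=k(\|a\|_1+2)$. The players are:

- two players $i^+,i^-$ of weights $\omega_i,-\omega_i$, for each item $i$;
- a producer $o$ of weight $\Delta$;
- the producer $1$, of weight $q_1=JU$;
- $J$ further retailers, each of weight $-U$.

The construction takes polynomial time, and $w(N)=\Delta$. Moreover $v(N)=q_1+\|\omega\|_1$ and $\|\omega\|_1\le q_1/k$, which gives the bounds on $q_1$.

**Trades and prices.** The *trade* $z$ of a coalition $S$ is the sum of the following contributions of its members. Player $i^\pm$ contributes $\pm\chi_i$, player $1$ contributes $J\chi_{\mathrm{top}}$, each further retailer contributes $-\chi_{\mathrm{top}}$, and $o$ contributes $0$. All entries of $z$ except $z_{\mathrm{top}}$ are ternary, and
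$$w(S)=\omega\cdot z+\Delta\,[o\in S].$$
Every ternary vector is the trade of a coalition containing $o$.

Let $x$ be in the core, and put $y=x-d$ and $p_i=y_{i^+}$. The following coalitions are neutral: $\{o\}$, each pair $\{i^+,i^-\}$, player $\mathrm{top}^+$ with one further retailer, and player $1$ with all further retailers. By Lemma 1,
$$y(S)=p\cdot z\quad\text{for every coalition }S\text{ with trade }z.\tag{3}$$
If a trade satisfies $|\omega\cdot z|\le\Delta$, then its coalition is neutral either with or without $o$. Hence
$$p\cdot z=0\quad\text{for every trade with }|\omega\cdot z|\le\Delta.\tag{4}$$

This has three consequences. First, by rigidity, $p$ is proportional to $\omega$ on the ladder. Second, $\omega\cdot z=-c\cdot z$ on $T_0$, so $p$ vanishes on $T_0$. Lemma 3(c) then gives
$$p\cdot z=(s_1\cdot z)(p\cdot g_1)+(s_2\cdot z)(p\cdot g_2)\qquad(z\in T).\tag{5}$$
Third, $\omega\cdot(g_3-\chi_{\mathrm{bot}})=-c\cdot g_3$, so $p_{\mathrm{bot}}=p\cdot g_3$. Together these show that every core allocation satisfies
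$$\frac{x_1}{q_1}=\frac{p_{\mathrm{top}}}U=\frac{p_{\mathrm{bot}}}{RQ}=\frac{\gamma_1(p\cdot g_1)+\gamma_2(p\cdot g_2)}{K(\gamma_1+\gamma_2)}.\tag{6}$$

**Proof of (ii).** If $\theta_j=0$, then $\omega\cdot g_j=K-\mathrm{opt}_j=\Delta$, and (4) gives $p\cdot g_j=0$. So $p_{\mathrm{top}}=0$ by (6). For every other item $i$, both coalitions $\{\mathrm{top}^+,i^\pm\}$ have nonnegative weight. Their excesses are $\pm p_i$, so $p_i=0$. By (3), $x=d$.

**Proof of (i).** Let $p$ now be the price vector of the nucleolus. By (6), it suffices to show that $p\cdot g_j=\theta_j$ for $j=1,2$. We compare $\nu$ with the imputation $x^*=d+y^*$ defined through (3) by
$$p^*=\lambda u+\theta_1s_1+\theta_2s_2.$$
By Lemma 1 and $\varepsilon\le\lambda\le1-\varepsilon$, every real number $\mu$ satisfies
$$e_S(x^*)\ge\varepsilon|\mu|-|y^*(S)-\lambda\mu|-|w(S)-\mu|.\tag{7}$$
Consider a coalition $S$ with trade $z$, and let $z_L$ be the restriction of $z$ to $L$.

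*Case 1: $Az_L\ne0$.* Take $\mu=u\cdot z$. Lemma 5 gives $|\mu|>RG\ge G$. Both error terms in (7) are at most $B$. Hence $e_S(x^*)>\varepsilon G-2B\ge K$.

In the remaining cases $z_L\in T$. By Lemma 3(a), we can write $s(z_L)=\kappa\gamma+\sigma$ with $\kappa\in\{0,\pm1\}$ and $\sigma\in\{0,\pm\chi_1,\pm\chi_2\}$, where $\kappa=0$ or $\sigma=0$. Put $\mu=\kappa RQ+u\cdot z$, which is a multiple of $R$. Since $\gamma\cdot\theta=\lambda RQ$,
$$y^*(S)=\lambda\mu+\theta\cdot\sigma,\qquad w(S)=\mu+K(\sigma_1+\sigma_2)-c\cdot z+\Delta\,[o\in S].$$

*Case 2: $\mu\ne0$.* By (7), $e_S(x^*)\ge\varepsilon R-K/2-2K>K$.

*Case 3: $\mu=0$ and $\sigma=0$.* Here $y^*(S)=0$ and $|\omega\cdot z|\le\Delta$. By (4), $\nu(S)=x^*(S)$.

*Case 4: $\mu=0$ and $\sigma=\pm\chi_j$.* Now $\kappa=0$, so the ladder part of $z$ has weight zero and therefore price zero. By (5),
$$\nu(S)-x^*(S)=\pm(p\cdot g_j-\theta_j).\tag{8}$$
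If $\sigma=\chi_j$, then $w(S)\ge0$ and $e_S(x^*)=\theta_j$. If $\sigma=-\chi_j$, then Lemma 3(b) applied to $-z_L$ gives
$$w(S)\le-K+\mathrm{opt}_j+\Delta=-2\theta_j.$$
Thus $e_S(x^*)=-\theta_j-w(S)\ge\theta_j$, with equality when $z=-g_j$ and $o\in S$.

Suppose that $p\cdot g_j\ne\theta_j$ for some $j$, and choose such a $j$ with $\theta_j$ smallest. By the four cases, every coalition on which $\nu$ and $x^*$ differ has excess at least $\theta_j$ at $x^*$. Take two coalitions containing $o$, with trades $g_j$ and $-g_j$. Both have excess exactly $\theta_j$ at $x^*$. By (8), one of them receives strictly less under $\nu$ than under $x^*$. This contradicts Lemma 2. ∎

### A.7 Proof of Theorem 1

Put $l=k+1$. A polynomial-time machine with a SAT oracle computes from $I$ and $k$ an integer $F$ with
$$1\le F\le2^l-1,\qquad|F/2^l-f(I)|\le2^{-l}.$$
We may assume that, whatever answers it receives, the machine makes the same number of queries and outputs an $l$-bit number within its time bound.

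Build a Boolean circuit whose inputs are a string $\beta$ of oracle answers, one truth assignment for each query, and a mode bit $\tau$. The circuit simulates the machine with answers $\beta$, obtains an output $F_\beta$, and computes the bits of $\tau F_\beta$. It accepts if every query answered "yes" is satisfied by its assignment.

Read $\beta$ as a binary number, with "yes" as $1$ and the first answer most significant. The true answer string is the largest one that can be accepted. Indeed, at the first position where another accepted string differs from it, the query is the true one, so that string can only have "no" in place of "yes".

Introduce a variable for each wire. An AND gate with inputs $\zeta_1,\zeta_2$ and output $\zeta_3$ becomes $\zeta_1+\zeta_2=2\zeta_3+\zeta'$, with a new variable $\zeta'$. A NOT gate becomes $\zeta_1+\zeta_3=1$. Fix the constant wires and require acceptance. Finally, give every variable a partner with $\zeta+\bar\zeta=1$, so that all ternary solutions are 0/1.

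Fix $\tau=0$ in the first program and $\tau=1$ in the second. Both maximize
$$2^l\beta+\tau F_\beta-2^{l-1}\tau,$$
which is an integer linear function $c\cdot\zeta$ of the wires. Since $0\le F_\beta<2^l$, both optima are attained at the true answer string. Hence $\mathrm{opt}_2-\mathrm{opt}_1=F-2^{l-1}$.

Apply Lemma 6 with $\Delta=\max\{1,\|c\|_1\}$, $K=2^{l+1}\Delta$, $\gamma=(4\Delta,\,1-4\Delta)$ and $\varepsilon=2^{-l-1}$. Then
$$\lambda=\frac{\theta_2+4\Delta(\theta_1-\theta_2)}K=\frac F{2^l}-\frac{\Delta+\mathrm{opt}_2}{2K}.$$
The last fraction lies in $[0,\varepsilon]$. So $\varepsilon\le\lambda\le1-\varepsilon$ and $|\lambda-f(I)|\le2^{-k}$. By Lemma 6(i), $\nu_1=\lambda q_1$. ∎

### A.8 Proof of Corollary 1

(a) Membership follows from Greco et al. (2015). For hardness, encode the output of a function in $\mathrm{FP}^{\mathrm{NP}}$ as a nonnegative integer below $2^b$, with $b$ polynomial in the input length. Apply Theorem 1 to this integer divided by $2^b$, with $k=b+2$. Rounding $2^b\nu_1/q_1$ recovers the output.

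(b) Apply Theorem 1 to the characteristic function of a language in $\mathrm P^{\mathrm{NP}}$, with $k$ so large that $1/k+2^{-k}\le\delta$. ∎

### A.9 Proof of Theorem 2

A core allocation $x$ of any linear production game can be computed in polynomial time (Owen, 1975). The core equals $\{x\}$ if and only if the characteristic vectors of the coalitions with $e_S(x)=0$, together with $-\mathbf 1$, generate $\mathbb R^N$ as a cone. By Carathéodory's theorem, applied to each $\pm\chi_i$, at most $2n^2$ of these vectors then suffice. They form a certificate that can be checked by linear programming, so the problem is in NP.

For hardness, encode a Boolean circuit by equations as in A.7, without requiring acceptance. Let $c$ select its output wire, and let both programs be this one. Apply Lemma 6 with $\Delta=1$, $K=2$, $\gamma=(1,1)$, $\varepsilon=1/4$ and $k=2$.

If the circuit is satisfiable, then $\theta_1=\theta_2=0$ and the core is $\{d\}$. Otherwise $\lambda=1/4$, so $\nu_1=q_1/4>0=d_1$, and the core contains the two distinct points $\nu$ and $d$. ∎

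### A.10 Proof of Theorem 3

The linear case is immediate. In the other case, membership in $\mathrm{FP}^{\mathrm{NP}}$ and in NP is shown as in A.8 and A.9.

By duality, $\varphi$ is the minimum of finitely many rational linear functions. If it is not linear, two of its full-dimensional cones of linearity share a facet that meets the open orthant. Take a rational point $b^0>0$ in the relative interior of this facet. Near $b^0$ we have $\varphi(b)=\min\{\pi\cdot b,\ \pi'\cdot b\}$, where $\pi\ne\pi'$ and $\pi\cdot b^0=\pi'\cdot b^0$.

Choose a rational vector $u$ with $(\pi'-\pi)\cdot u=1$. Choose a rational $\eta>0$ such that $b^0+\tau u$ is positive and lies in this neighbourhood whenever $|\tau|\le\eta$. These choices depend only on the technology.

Given an exchange game $v$ with weights $w\ne0$, put $Z=\|w\|_\infty/\eta$ and $b^i=Zb^0+w_iu$. The endowment of a nonempty coalition $S$ is $Z|S|(b^0+\tau u)$ for some $|\tau|\le\eta$. By homogeneity and (2), its value is
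$$\sum_{i\in S}\pi\cdot b^i+\min\{0,w(S)\}=v(S)+\sum_{i\in S}(\pi\cdot b^i-d_i).$$
The two games thus differ by a known additive game, which translates the core and the nucleolus and leaves the gains unchanged. In an exchange game every singleton has value zero, so the two gains are $\nu_1$ and $v(N)$. ∎

### A.11 Proof of Lemma 7

Let $\epsilon\ge0$ be the right-hand side. For an imputation $x$, put $z_i=x_i^0-x_i$ for $i\ne1$. A coalition $S$ containing $1$ has excess $z(N\setminus S)$. A nonempty coalition without $1$ has excess $g(S)-z(S)$.

Setting all $z_i=\epsilon$ gives every nonempty proper coalition an excess of at least $\epsilon$. The nucleolus therefore does so too. At the nucleolus, the coalitions $N\setminus\{i\}$ give $z_i\ge\epsilon$ for all $i\ne1$. A minimizer $S$ of the ratio gives $z(S)\le g(S)-\epsilon=|S|\epsilon$. Hence $\min_iz_i=\epsilon$. ∎

### A.12 Proof of Theorem 4

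In Multicolored Clique we are given a graph with vertex classes $V_1,\dots,V_k$, each numbered $1,\dots,h$, and a set $\mathcal E$ of edges between different classes. The question is whether some clique meets every class. This problem is NP-hard and W[1]-hard in $k$. Under the Exponential Time Hypothesis, it has no algorithm with running time $\psi(k)(kh)^{o(k)}$ (Cygan et al., 2015, Chapters 13 and 14). We use the standard device of placing the vertices of a class on a parabola.

The players are a leader, the vertices and the edges, so $n=1+kh+|\mathcal E|$. There is a market $0$, and there are three markets $(a,1),(a,2),(a,3)$ for each class $a$. Put
$$P=(|\mathcal E|+1)(2h^2+1)+k,\qquad\tau=kP-\binom k2\ge2h^2+1.$$

The leader earns $h^2$ per unit in every market. Vertex $s$ of class $a$ has losses $s^2$, $h-s$ and $0$ in the markets $(a,1)$, $(a,2)$ and $(a,3)$. Every other non-leader has losses $h^2$, $h^2$ and $1$ there. In market $0$, every non-leader has loss $1$.

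The nonzero demands are among the following.

- Every non-leader has demand $\tau n+1$ in each market $(a,3)$.
- Every vertex has demand $\tau+P$ in market $0$.
- An edge between $u\in V_a$ and $u'\in V_{a'}$ has demands $1,\ 2u,\ 1,\ 2u'$ in the markets $(a,1),(a,2),(a',1),(a',2)$. In market $0$ it has demand $\tau-1-(2hu-u^2)-(2hu'-u'^2)\ge0$.

We claim that a clique exists if and only if some nonempty set $S$ of non-leaders satisfies
$$g(S)-\tau|S|\le\tau.\tag{9}$$

If $S$ contains no vertex of some class, then $g(S)>\tau n\ge\tau(|S|+1)$, and (9) fails. Otherwise the markets $(a,3)$ contribute nothing to $g(S)$. Each vertex of $S$ then contributes $P$ to the left-hand side of (9), and each edge contributes at least $-(2h^2+1)$. If $S$ has more than $k$ vertices, the total exceeds $kP$, and (9) fails again.

Suppose that $S$ has exactly one vertex $s_a$ in each class. Since $s^2+2u(h-s)-(2hu-u^2)=(s-u)^2$, an edge $uu'$ in $S$ contributes
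$$(s_a-u)^2+(s_{a'}-u')^2-1.$$
This is $-1$ if both its ends are in $S$, and nonnegative otherwise. So the edges of $S$ can be chosen to satisfy (9) exactly when the $k$ vertices span $\binom k2$ edges. This proves the claim.

By Lemma 7, a clique exists if and only if $\min_{i\ne1}(x_i^0-\nu_i)\le\tau$. All data are integers bounded by a polynomial in $n$, and $m=3k+1$. ∎

### A.13 Proof of Theorem 5

A coalition lies outside a subspace if and only if $a(S)\ne0$ for some vector $a$ in a basis of the orthogonal complement. It thus suffices to minimize $x(S)-v(S)$ subject to $a(S)\ne0$, for a given rational $a$.

Build an acyclic digraph with nodes $(i,b)$, where $0\le i\le n$ and $b\in\mathbb Z^M$ satisfies $|b_j|\le d_j$. Two kinds of arcs leave $(i-1,b)$:

- one arc leads to $(i,b)$, with length $0$ and label $0$, and omits player $i$;
- for each integer vector $y$ with $0\le y_j\le d_j$ and $\sum_jy_j\le q_i$, one arc leads to $\big(i,(b_j+d_{ij}-y_j)_j\big)$ if this node exists. It has length $x_i-\sum_j\alpha_{ij}y_j$ and label $a_i$, and selects player $i$.

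Paths from $(0,0)$ to the nodes $(n,b)$ with $b\ge0$ correspond to coalitions $S$ together with integer feasible solutions of (1). The total label of such a path is $a(S)$. The constraint matrix of (1) is totally unimodular, so a shortest path selecting $S$ has length $x(S)-v(S)$.

At each node, store a shortest path from $(0,0)$, and a shortest path among those with a different total label. Both can be found by extending the paths stored at the predecessors. Indeed, a prefix that is not stored can be replaced either by a stored one with the same label, or by either of two stored ones with distinct labels, without increasing the length.

At each final node, if a path with nonzero label exists, then one of the stored paths is a shortest such path. The best of these solves the problem. The digraph has size polynomial in $n$ and $\prod_j(2d_j+1)$. ∎
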